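# Near-Optimal Use of Convex Side Information in MDPs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Prior knowledge that relates the transition probabilities of different states allows an agent to reuse its samples. Two questions have remained open: how samples should be weighted for a given control objective, and how much can be gained by reusing them. We answer both, up to logarithms and powers of the horizon $H$, for all side information that confines the transition probabilities to a convex set. The best attainable error is determined by the pairs of admissible models that are hardest to tell apart. If any method, however adaptive or computationally expensive, can estimate the optimal values within $\varepsilon$ from $n$ samples, then a weighted sampling algorithm finds a policy with a certified loss of $O(H^2\varepsilon)$ from $\tilde O(H^3n)$ samples. The numbers of states and actions enter this comparison only through a logarithm, and the weights solve an explicit convex program. Convexity cannot be dropped, and the factor $H^2$ cannot be reduced below order $H$.**

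## I. Introduction

This paper asks how quickly an agent can learn to control a Markov decision process (MDP) about which it has partial prior knowledge.

Consider a rover whose orbital maps indicate that nearby tiles have similar slip rates. Ornik et al. [13] proposed that such an agent count each observed transition at all similar states, with a weight that decreases with dissimilarity. They bounded the resulting bias and the saving in samples. As their main open question, they asked for the relationship between the best weights and the control objective. An answer requires weights that depend on the objective, together with a proof that no other use of the side information does much better.

Without side information, the sample complexity of such problems is well understood [2]. Bounds are also available for particular structures, including equivalent state-action pairs [1], feedback graphs [5], and exogenous noise [18]. These are worst-case bounds over a family of structures and rewards, so they do not determine the value of given knowledge for a given task. General structures have been treated asymptotically [12].

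Two general theories come closest to our question. The first concerns convex statistical models with fixed sampling. There, the error in estimating a *linear* functional is determined by the hardest pair of models [6], [10], and related results cover linear images [11] and binary decisions [19]. Optimal values, however, are not linear in the transition probabilities. The second is the theory of the decision-estimation coefficient [4], [7], which allows adaptive sampling. Its upper bounds carry an additional factor that measures the size of the model class or of the decision space. This factor can be polynomial in the number of states, which is the dependence that side information is meant to remove.

We show that, for convex side information, no such factor is needed. Up to logarithms and powers of the horizon, learning the optimal values and a good policy is no harder than verifying the values of the hardest admissible model. This holds for every reward function, and for both fixed and adaptive sampling.

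There are two obstacles. A candidate model is easy to check, but there are exponentially many candidates. Backward induction avoids that search, but it applies the unknown transitions to estimated value functions. These need not belong to any admissible model, and the direct error bound is exponential in the horizon.

Our algorithm instead produces a sequence of admissible models whose Bellman errors are small on average, although each model may be wrong. For this we adapt defensive forecasting [17], a relative of Blackwell approachability [3]. We then use monotonicity of the Bellman operator to turn these averages into a policy. One-sided value bounds play a related role in [15].

Section II describes the problem and gives a lower bound for all methods. Section III constructs the weights. Section IV presents the algorithm and the main theorem. Section V specializes the result to the side information of [13] and examines its limits. Four proofs are deferred to the Appendix.

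*Notation:* We write $z_+=\max\{z,0\}$. Inequalities between arrays are entrywise. For arrays, $u\cdot v$ is the Euclidean inner product, $\|u\|_2$ is the Euclidean norm, and $\|u\|$ is the largest absolute entry.

## II. Side Information and Sampling

Let $S$ and $A$ be finite sets of states and actions, and let $X=S\times A$. A *model* is a function $P:X\times S\to[0,1]$ with $\sum_{s'}P(x,s')=1$ for all $x$. The reward $R:X\to[0,1]$ and the horizon $H\ge1$ are known.

A policy $\pi$ plays action $a$ at state $s$ and stage $h$ with probability $\pi_h(a|s)$. Let $V^\pi_{P,h}(s)$ be its expected reward over stages $h,\dots,H$, starting from $s$. Let $V_{P,h}(s)=\max_\pi V^\pi_{P,h}(s)$, with $V_{P,H+1}=0$. Then $V_{P,h}(s)=\max_a B_PV_{P,h+1}(s,a)$, where

$$B_Pv(x)=R(x)+\sum_{s'}P(x,s')v(s').$$

We omit the index $h$ to denote the array over all stages and states.

*Definition 1:* *Side information* is a known compact convex set $\mathcal P$ of models that contains the true model.

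The side information of [13] consists of bounds

$$|P(s,a,s')-P(\bar s,a,\Pi(s'))|\le d(s,\bar s),\tag{1}$$

with known permutations $\Pi$ that depend on $s$ and $\bar s$. These bounds define a polytope. Definition 1 also covers known supports, interval and moment bounds, linear parametrizations, and Lipschitz conditions in total variation or Wasserstein distance.

Access to the system is described by a nonempty compact convex set $\mathcal N$ of distributions on $X$. At step $t$, a *learner* selects $\nu_t\in\mathcal N$, using its past observations and internal randomness. It then observes a *sample* $(x_t,s'_t)$, where $x_t\sim\nu_t$ and $s_t'\sim P(x_t,\cdot)$. If $\mathcal N$ contains all distributions, this is a generative model. If $\mathcal N$ is a single point, it is a fixed data source. Some pairs may be inaccessible, so that they can be learned only indirectly.

The objective is to return a policy $\hat\pi$ and an array $U$ such that

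$$U-\varepsilon\le V^{\hat\pi}_P\le V_P\le U.\tag{2}$$

Thus, the policy must be $\varepsilon$-optimal from every state and stage, and the learner must report how much it earns.

To measure how well two models can be told apart, we use the averaged squared Hellinger distance

$$D_\nu(P,Q)=\sum_{x,s'}\nu(x)\Big(\sqrt{P(x,s')}-\sqrt{Q(x,s')}\Big)^2.$$

*Definition 2:* For $T\ge1$ and $Q\in\mathcal P$, let

$$\rho_Q(T)=\inf_{\nu\in\mathcal N}\ \sup\big\{\|V_P-V_Q\|:\ P\in\mathcal P,\ D_\nu(P,Q)\le 1/T\big\}.$$

The *modulus* of the problem is $\rho(T)=\sup_{Q\in\mathcal P}\rho_Q(T)$.

To interpret $\rho_Q(T)$, suppose that an agent is told that the model is $Q$ and spends about $T$ samples on checking the claim. Then $\rho_Q(T)$ is the largest error in the values that can escape the best such check. Quantities of this form are classical [6], [7], [8], and the following lower bound is a version of the usual two-point argument.

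*Proposition 3:* Let $\varepsilon<\rho(T)/2$. For every learner that uses at most $T/250$ samples and returns an array $U$, there is a model $P\in\mathcal P$ under which $\|U-V_P\|>\varepsilon$ with probability greater than $1/3$.

The proof is in the Appendix. The next two sections show that this bound can nearly be attained.

## III. Choosing the Weights

We attach weights to the inequalities that express optimality of a value function. Fix a candidate model $Q$ and a policy $\pi$, and define

$$\begin{aligned}
f_{h,s,a}(P)&=B_PV_{Q,h+1}(s,a)-V_{Q,h}(s),\\
f_{h,s}(P)&=-\sum_a\pi_h(a|s)f_{h,s,a}(P).
\end{aligned}$$

Let $J$ be the set of all these indices, so that $|J|=H|S|(|A|+1)$. Each $f_j$ is affine in $P$. Functions of the first kind are positive when an action earns more than $V_Q$ predicts. Those of the second kind are positive when $\pi$ earns less.

The Bellman equation for $V_P$ gives the first inequality below, and backward induction gives the second:

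$$\frac12\max_{h,s}\big|\max_af_{h,s,a}(P)\big|\le\|V_P-V_Q\|\le H\max_{h,s}\big|\max_af_{h,s,a}(P)\big|.\tag{3}$$

A *weighting function* is a map $w:X\times S\to[1/2,2]$. Write $\langle P,w\rangle_\nu=\sum_{x,s'}\nu(x)P(x,s')w(x,s')$, and let

$$\ell(P;w)=2-\langle Q,w\rangle_\nu-\langle P,1/w\rangle_\nu.$$

This quantity measures the evidence against $Q$ that one weighted sample provides when the true model is $P$. Tests of this kind between convex hypotheses go back to Le Cam and Birgé; see [9].

*Definition 4:* Let $\mathcal C\subseteq\mathcal P$ be compact and convex, let $Q\in\mathcal C$, and let $e>0$. A *plan* at $Q$ consists of a number $\beta\ge0$, a policy $\pi$, a distribution $\nu\in\mathcal N$, and weighting functions $(w_j)_{j\in J}$ that minimize $\beta$ subject to

$$f_j(P)\le\beta+4eT\,\ell(P;w_j)\qquad\text{for all }j\in J,\ P\in\mathcal C.\tag{4}$$

A plan exists by compactness. Condition (4) says that any violation of inequality $j$ beyond $\beta$ must show up in the samples weighted by $w_j$, wherever those samples are collected.

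*Proposition 5:* If $\|V_P-V_Q\|\le e$ for all $P\in\mathcal C$, then a plan at $Q$ has $\beta\le2\rho_Q(T)$.

The proof, given in the Appendix, solves a zero-sum game for each $j$. If $P_j$ is the model at a saddle point of that game, the weights can be taken to be

$$w_j(x,s')=\sqrt{P_j(x,s')/Q(x,s')},\quad\text{clipped to }[1/2,2],\tag{5}$$

wherever $\nu(x)>0$ and the two probabilities are not both zero. Here $P_j$ is the admissible model that best trades a large violation of inequality $j$ against the chance of detection. This is how the weights depend on the objective: the reward determines $f_j$, and the side information determines where else a violation must leave a trace.

## IV. Sample Collection Bounds

For each $(\mathcal C,e,Q)$, fix one plan and mark its components by the superscript $Q$. Define the normalized weights

$$u_j^Q=w_j^Q\big/\langle Q,w^Q_j\rangle_{\nu^Q}\in[1/4,4].$$

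The basic routine keeps one counter for each inequality, and every sample updates every counter. Before each sample, it selects a candidate so that the sum of the counters barely grows in expectation, whichever model in $\mathcal C$ is true. The selection uses online gradient ascent [21]; compare the expected variational inequalities of [20]. It requires computation but no samples.

For a number of samples $N$, put $\gamma=1/(16|S|N)$ and $I=32|S||X|N^2$.

*Algorithm 6 (One pass of weighted sampling, with inputs $\mathcal C$ and $e$)*

1. Set $\alpha_j:=1$ for all $j\in J$.
2. **For** $t=1,\dots,N$:
   - Define $F(Q)(x,s')=\nu^Q(x)\sum_j\alpha_ju^Q_j(x,s')\big/\sum_j\alpha_j$.
   - Starting from a fixed $Q^1\in\mathcal C$, let $Q^{i+1}$ be the Euclidean projection of $Q^i+\gamma F(Q^i)$ onto $\mathcal C$.
   - Draw $i$ uniformly from $\{1,\dots,I\}$ and set $Q_t:=Q^i$.
   - Collect a sample $(x_t,s'_t)$ using $\nu^{Q_t}$.
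   - Set $\alpha_j:=\alpha_j\,u_j^{Q_t}(x_t,s_t')$ for all $j\in J$.
3. Let $\bar V,\bar\pi,\bar\beta,\bar f_j$ be the averages over $t$ of $V_{Q_t},\pi^{Q_t},\beta^{Q_t},f_j^{Q_t}$.
4. Set $\Delta:=\bar\beta+e/(8H^2)$ and $\mathcal C':=\{P\in\mathcal C:\bar f_j(P)\le\Delta\text{ for all }j\}$.

The set $\mathcal C'$ is again compact and convex. The next proposition, proved in the Appendix, contains all the probabilistic reasoning in the upper bound.

*Proposition 7:* Let $\delta'\in(0,1)$ and $N\ge64H^2T\log(2|J|/\delta')$. If the true model belongs to $\mathcal C$, then it belongs to $\mathcal C'$ with probability at least $1-\delta'$.

A single pass does not certify a good policy, because $\pi^{Q_t}$ and $V_{Q_t}$ may be correlated across $t$. It does give an upper bound on the values of every model in $\mathcal C'$. That bound applies to each candidate in the next pass, which lets us control the correlation one stage at a time.

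*Algorithm 8 (Control with side information)*

1. Set $\mathcal C:=\mathcal P$ and $e:=H$.
2. **Repeat** the following *sweep* $K$ times:
   - **For** $h=H,\dots,1$, run Algorithm 6 and set
   $$\mathcal C:=\mathcal C',\quad \Delta_h:=\Delta,\quad\hat\pi_h:=\bar\pi_h,\quad U_h:=\bar V_h+(H-h+1)\Delta.$$
   - After these $H$ passes, set $e:=2H^2\max_h\Delta_h$.
3. Return $\hat\pi$, $U$, and $e$.

The algorithm stops and reports failure if $\mathcal C$ becomes empty.

*Proposition 9:* At the end of a sweep, every $P\in\mathcal C$ satisfies $U-e\le V_P^{\hat\pi}\le V_P\le U$.

*Proof:* Consider the pass with index $h$, and let $P$ be any model that survives it. Since $B_P$ is affine, the constraints $\bar f_{i,s,a}(P)\le\Delta_h$ read

$$B_P\bar V_{i+1}(s,a)\le\bar V_i(s)+\Delta_h\qquad\text{for all }i,s,a.$$

Backward induction on $i$ gives $V_{P,i}\le\bar V_i+(H-i+1)\Delta_h$. In particular,

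$$V_{P,h}\le U_h.\tag{6}$$

For $h<H$, every candidate $Q_t$ of pass $h$ has survived pass $h+1$. Hence (6) gives $V_{Q_t,h+1}\le U_{h+1}$. The same holds for $h=H$, with $U_{H+1}=0$. The constraint $\bar f_{h,s}(P)\le\Delta_h$ and monotonicity of $B_P$ now yield

$$\begin{aligned}
\bar V_h(s)&\le\Delta_h+\frac1N\sum_{t}\sum_a\pi_h^{Q_t}(a|s)\,B_PV_{Q_t,h+1}(s,a)\\
&\le\Delta_h+\sum_a\hat\pi_h(a|s)\,B_PU_{h+1}(s,a).
\end{aligned}$$

Therefore, a model that survives the whole sweep satisfies, for all $h$,

$$\max_s\big(U_h-V^{\hat\pi}_{P,h}\big)(s)\le(H-h+2)\Delta_h+\max_s\big(U_{h+1}-V^{\hat\pi}_{P,h+1}\big)(s).$$

Since $\sum_{h=1}^H(H-h+2)=H(H+3)/2\le2H^2$, we obtain $U-e\le V_P^{\hat\pi}$. Together with (6), this proves the claim. ■

We can now state the main result.

*Theorem 10:* Let the side information $\mathcal P$, the sampling set $\mathcal N$, the reward $R$, and the horizon $H$ be arbitrary. For $T\ge1$ and $\xi,\delta\in(0,1)$, run Algorithm 8 with

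$$K=\lceil\log_4(H/\xi)\rceil,\qquad N=\lceil64H^2T\log(2|J|HK/\delta)\rceil.$$

The algorithm uses

$$O\!\left(T\,H^3K\log\frac{2|S||A|HK}{\delta}\right)$$

samples, and the following statements hold.

(i) For every true model $P\in\mathcal P$, with probability at least $1-\delta$, the output satisfies $U-e\le V^{\hat\pi}_P\le V_P\le U$ and

$$e\le6H^2\rho(T)+\xi.$$

(ii) Suppose that some learner with $n\ge1$ samples estimates $V_P$ within $\varepsilon$, with probability at least $2/3$, for every $P\in\mathcal P$. Then, for $T=250n$, the bound in (i) is at most $12H^2\varepsilon+\xi$.

*Proof:* There are $HK$ passes of $N$ samples each. Apply Proposition 7 to each pass, conditionally on the past, with $\delta'=\delta/(HK)$. With probability at least $1-\delta$, the true model survives all passes. Proposition 9 then gives the stated inequalities between values.

Let $e_k$ be the value of $e$ after $k$ sweeps. Throughout sweep $k+1$, any two models in $\mathcal C$ have optimal values within $e_k$ of each other. For $k=0$ this is trivial, and for $k\ge1$ it follows from Proposition 9. By Proposition 5, every pass of that sweep has $\bar\beta\le2\rho(T)$. Thus,

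$$e_{k+1}\le4H^2\rho(T)+e_k/4.\tag{7}$$

It follows that $e_K\le\frac{16}3H^2\rho(T)+4^{-K}H$, which proves (i). Under the assumption of (ii), Proposition 3 gives $\rho(250n)\le2\varepsilon$. ■

The algorithm does not need to know $\rho(T)$. It also adapts to the true model $P$: in (7), $\rho(T)$ can be replaced by the supremum of $\rho_Q(T)$ over models with $\|V_Q-V_P\|\le e_k$.

*Remark 11:* Suppose that $\mathcal P$ and $\mathcal N$ are given by linear inequalities, as in (1). Then every $\mathcal C$ is a polytope with at most $HK|J|$ additional inequalities. Introduce the variables $z_j=\nu w_j$ and $y_j\ge0$, subject to $\nu/2\le z_j\le2\nu$ and $y_jz_j\ge\nu^2$ entrywise. Condition (4) becomes

$$f_j(P)\le\beta+4eT(2-Q\cdot z_j-P\cdot y_j)\qquad\text{for all }P\in\mathcal C.$$

Linear programming duality turns this into finitely many linear constraints. A plan is therefore found by a second-order cone program of polynomial size. The number of programs and projections in Algorithm 8 is polynomial in $|S|,|A|,H,T,K$, and $\log(1/\delta)$.

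*Remark 12:* Proposition 3 concerns learners that report values. It extends to learners that report only a policy when the agent has outside options. Lengthen the horizon by one. For each state $s$ and each $c$ in an $(\varepsilon/H)$-net of $[0,1]$, add a state that offers a choice between moving to $s$ and retiring on reward $c$ per step. A policy that is $\varepsilon$-optimal from every state and stage favors the worse offer only if the offers differ by at most $2\varepsilon$. It therefore reveals $V_P$ within $O(\varepsilon)$.

*Remark 13:* An agent that follows a single trajectory is a learner for which $\mathcal N$ contains all distributions, so Proposition 3 applies to it. Conversely, suppose that a known controller reaches any prescribed state within $\tau$ expected steps under every model in $\mathcal P$. Then Algorithm 8 can be run along one trajectory, at a cost of at most $\tau+1$ expected steps per sample.

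## V. Examples

We first evaluate the modulus for similar states, and then examine the limits of Theorem 10. We use the standard fact that, for distributions $p$ and $q$, the sum $\sum_b(\sqrt{p_b}-\sqrt{q_b})^2$ is at least the square of their total variation distance. In particular, it is at least $\max_b(p_b-q_b)^2$.

### A. Similar States

Suppose that each pair $x$ has $L$ distinct possible successors $s_1(x),\dots,s_L(x)$, such as the five movements of the rover in [13]. Let $d$ be a pseudometric on $X$. Let $\mathcal P$ consist of the models supported on these successors that satisfy

$$|P(x,s_b(x))-P(y,s_b(y))|\le d(x,y)\qquad\text{for all }x,y,b.\tag{8}$$

The side information and the samples determine a *resolution* at each pair,

$$r_\nu(x)=\max\Big\{r\in[0,1]:\ \sum_y\nu(y)\big(r-d(x,y)\big)_+^2\le1/T\Big\}.$$

The objective determines two further quantities at a model $Q$. The *stake* $\sigma_h(x)$ is the difference between the largest and smallest values of $V_{Q,h+1}$ on the successors of $x$. The *gap* is $g_h(s,a)=V_{Q,h}(s)-B_QV_{Q,h+1}(s,a)$. Define

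$$\lambda_Q(\theta)=\inf_{\nu\in\mathcal N}\max_{h,x}\big[\theta\,\sigma_h(x)\,r_\nu(x)-g_h(x)\big].$$

*Proposition 14:* Every $Q\in\mathcal P$ satisfies $\rho_Q(T)\le H\lambda_Q(L)$. If $Q$ satisfies (8) with $d/2$ in place of $d$, and gives every possible successor probability at least $c>0$, then also $\rho_Q(T)\ge\lambda_Q(c/2)/2$.

The proof is in the Appendix. Up to these factors, a pair must be resolved to about $(\varepsilon+\text{gap})/\text{stake}$, and the samples that help are those collected within that distance of it. Samples can be shared widely where a slip costs little, and only narrowly near a hazard.

### B. Limits of the Theorem

*Convexity is necessary.* The following example uses the idea of secret sharing [14]. Let $q$ be an odd prime, $k=(q-1)/2$, and $H=2$. There is one action, and the states are the points of $\mathbb F_q^2$ together with states $u,v,g$. Only $g$ has a nonzero reward, equal to $1$, and only $u$ can be sampled.

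Take one model for each polynomial over $\mathbb F_q$ of degree at most $k$ whose coefficient $b$ of degree $k$ is $0$ or $1$. State $u$ leads to a uniformly random point on the graph of the polynomial. State $v$ leads to $g$ if $b=1$ and to itself otherwise. All other states are absorbing.

Two distinct graphs share fewer than $q/2$ points. Hence distinct models have $D_\nu>1$, and $\rho(1)=0$. However, if the lower coefficients are uniformly random, the values of the polynomial at any $k$ distinct points are independent and uniform, whatever $b$ is. Thus, a number of samples of order $\sqrt{|S|}$ reveals nothing about $V_{P,1}(v)=b$.

*A factor of order $H$ is necessary.* Let $H=3k$. A hub leads to one of $m\ge100$ tiles, chosen uniformly. At tile $i$, one action leads to a winning state with unknown probability $p_i\in[0,1]$, and the other does so with probability $1/2$. Otherwise, the agent enters a losing state. The winning state pays $1$, all other states pay $0$, and both outcomes lead back to the hub. Let $\mathcal N$ contain only the uniform distribution $\nu$ on the $m$ unknown pairs.

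Put $\mu(p)=\frac1m\sum_i\max\{p_i,1/2\}$. Between two models, $\mu$ changes by at most $\sqrt{D_\nu}$. Every optimal value therefore changes by at most $1+k\sqrt{D_\nu}$, so $\rho(k^2)\le2$.

The value of the hub at the first stage is $k\mu(p)$. It equals $k/2$ if all $p_i=1/2$. If the $p_i$ are independent fair bits, Chebyshev's inequality shows that it is at least $2k/3$ with probability at least $1-9/m$. The samples in these two cases can be coupled to agree unless some tile is sampled twice. For $n\le\sqrt m/10$ samples, that event has probability at most $1/200$.

Thus, every learner with $n$ samples errs by at least $H/36$ with probability greater than $1/3$ on some model. Since $m$ is arbitrary, the factor $H^2$ in Theorem 10(i) cannot be replaced by $o(H)$.

## VI. Conclusions

For all convex side information and every reward function, the modulus $\rho$ determines how accurately an agent can find and evaluate an optimal policy, up to logarithms and powers of the horizon. Weighted sampling attains this accuracy when the weights are attached to Bellman inequalities and chosen by (4). To this precision, the result answers the question of [13] on how weights should depend on the objective.

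Several problems remain. The worst-case loss in accuracy relative to $\rho$ lies between orders $H$ and $H^2$, and we have not determined it. We have not characterized learning without value estimates beyond Remark 12, or learning along a trajectory when navigation is itself difficult. Finally, the number of convex programs solved is polynomial but large, and a practical version of the algorithm remains to be designed.

## Appendix

*Proof of Proposition 3:* We may assume that the learner takes exactly $n=\lfloor T/250\rfloor$ samples. Choose $Q$ with $\rho_Q(T)>2\varepsilon$. Let $\bar\nu=\frac1nE_Q\sum_t\nu_t$, which belongs to $\mathcal N$ by convexity; if $n=0$, take any $\bar\nu\in\mathcal N$. By Definition 2, some $P\in\mathcal P$ satisfies $D_{\bar\nu}(P,Q)\le1/T$ and $\|V_P-V_Q\|>2\varepsilon$.

Put $c_t=D_{\nu_t}(P,Q)/2$, which is determined before sample $t$ is drawn. Then $E_Q\sum_tc_t\le1/500$. Hence the event $G=\{\sum_tc_t\le1/50\}$ has $\Pr_Q(G)\ge0.9$.

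Consider a hybrid experiment, with law $\Pr'$. Sample $t$ is generated by $P$ if $c_1+\dots+c_t\le1/50$, and by $Q$ otherwise. Let $c'_t=c_t$ in the first case and $c_t'=0$ in the second. The laws $\Pr'$ and $\Pr_P$ agree on subsets of $G$.

Let $Z_t$ be the square root of the likelihood ratio of $\Pr'$ to $\Pr_Q$ for the first $t$ samples. Under $Q$, its conditional mean given the past and $\nu_t$ is $Z_{t-1}(1-c'_t)$. Thus, $E_Q[Z_n/\prod_t(1-c_t')]=1$. Since $\prod_t(1-c'_t)\ge0.98$, the Hellinger affinity $E_QZ_n$ is at least $0.98$. The total variation distance between $\Pr'$ and $\Pr_Q$ is therefore at most $\sqrt{1-0.98^2}<0.2$.

Let $\mathcal E=\{\|U-V_Q\|\le\varepsilon\}$. If $\Pr_Q(\mathcal E)<2/3$, the claim holds at $Q$. Otherwise,

$$\Pr\nolimits_P(\mathcal E)\ge\Pr\nolimits'(\mathcal E\cap G)\ge2/3-0.1-0.2>1/3.$$

On $\mathcal E$ we have $\|U-V_P\|>\varepsilon$, so the claim holds at $P$. ■

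*Proof of Proposition 5:* We first show that

$$\max_w\ell(P;w)\ge D_\nu(P,Q)/2.\tag{9}$$

Write $p=P(x,s')$ and $q=Q(x,s')$. The contribution of $(x,s')$ to $\ell$ is $\nu(x)$ times $q(1-w)+p(1-1/w)$. The case $p=q=0$ is trivial. If $q/4\le p\le4q$, the choice $w=\sqrt{p/q}$ gives $(\sqrt p-\sqrt q)^2$. If $p>4q$, the choice $w=2$ gives $(p-2q)/2$, while $(\sqrt p-\sqrt q)^2\le p-3q$. The case $q>4p$ is symmetric. This proves (9). By concavity in $w$, these choices are the maximizers.

Fix $\rho'>\rho_Q(T)$. Choose $\nu\in\mathcal N$ such that every $P\in\mathcal P$ with $D_\nu(P,Q)\le1/T$ has $\|V_P-V_Q\|\le\rho'$. All other models in $\mathcal C$ have $\|V_P-V_Q\|\le e\le eTD_\nu(P,Q)$. Hence, by (3) and (9), every $P\in\mathcal C$ satisfies

$$\big|\max_af_{h,s,a}(P)\big|\le2\rho'+2eTD_\nu(P,Q)\le2\rho'+4eT\max_w\ell(P;w).\tag{10}$$

For each $j$, consider the game with payoff $f_j(P)-4eT\ell(P;w)$, in which the maximizer chooses $P\in\mathcal C$. The minimizer chooses $w$ and, if $j=(h,s)$, also the distribution $\pi_h(\cdot|s)$. In the latter case, the minimum of $f_j(P)$ over that distribution is $-\max_af_{h,s,a}(P)$. Thus, (10) shows that the max-min value of every game is at most $2\rho'$.

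A continuous convex-concave function on a product of compact convex subsets of Euclidean spaces has a saddle point [16]. Our payoff is affine in $P$ and convex in the minimizer's variables. The minimizer therefore has one choice that keeps the payoff at most $2\rho'$ for all $P\in\mathcal C$. Its weights are a best response to the saddle-point model $P_j$, which gives (5).

For fixed $\nu$, different games involve different variables of the minimizer. Their solutions thus combine to satisfy (4) with $\beta=2\rho'$. Letting $\rho'$ decrease to $\rho_Q(T)$ completes the proof. ■

*Proof of Proposition 7:* Let $P\in\mathcal C$ be the true model. Let $\ell_{t,j}$ denote $\ell(P;w_j^{Q_t})$, computed with $Q_t$ and $\nu^{Q_t}$. We prove two claims.

*Claim 1:* The final counters satisfy $E\sum_j\alpha_j\le3|J|$.

*Claim 2:* With probability at least $1-\delta'$, we have $\sum_t\ell_{t,j}\le2\log(2|J|/\delta')$ for all $j$.

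On the event in Claim 2, averaging (4) over $t$ gives

$$\bar f_j(P)\le\bar\beta+\frac{8eT\log(2|J|/\delta')}{N}\le\bar\beta+\frac e{8H^2}.$$

Thus, $P\in\mathcal C'$, as required.

*Proof of Claim 1:* Condition on everything before step $t$, so that the map $F$ and the iterates $Q^i$ are fixed. Projection onto the convex set $\mathcal C$ does not increase the distance to $P$. Therefore,

$$\|Q^{i+1}-P\|_2^2\le\|Q^i-P\|_2^2-2\gamma F(Q^i)\cdot(P-Q^i)+\gamma^2\|F(Q^i)\|_2^2.$$

We have $\|Q^1-P\|_2^2\le2|X|$. Since $0\le F(Q)(x,s')\le4\nu^Q(x)$, we also have $\|F(Q)\|_2^2\le16|S|$. Summing over $i$ gives

$$\frac1I\sum_{i=1}^IF(Q^i)\cdot(P-Q^i)\le\frac{|X|}{\gamma I}+8\gamma|S|=\frac1N.\tag{11}$$

This argument does not require $F$ to be continuous.

Given $Q_t=Q$, the sample multiplies $\sum_j\alpha_j$ by a factor with mean $F(Q)\cdot P$. The normalization of $u_j^Q$ gives $F(Q)\cdot Q=1$. By (11), the mean factor, averaged over $Q_t$, is at most $1+1/N$. The claim follows because the sum starts at $|J|$ and $(1+1/N)^N\le3$.

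*Proof of Claim 2:* Abbreviate $w_{t,j}=w_j^{Q_t}$ and $\nu_t=\nu^{Q_t}$. Put $a_{t,j}=\langle Q_t,w_{t,j}\rangle_{\nu_t}$ and $b_{t,j}=\langle P,1/w_{t,j}\rangle_{\nu_t}$. Consider the final counter together with a second product:

$$\alpha_j=\prod_t\frac{w_{t,j}(x_t,s'_t)}{a_{t,j}},\qquad\alpha'_j=\prod_t\frac{1}{w_{t,j}(x_t,s'_t)\,b_{t,j}}.$$

Each factor of $\alpha_j'$ has conditional mean $1$ given the past and $Q_t$, so $E\alpha'_j=1$. The observed weights cancel in $\alpha_j\alpha_j'$. Using $-\log z\ge1-z$, we obtain

$$\log(\alpha_j\alpha'_j)=-\sum_t(\log a_{t,j}+\log b_{t,j})\ge\sum_t(2-a_{t,j}-b_{t,j})=\sum_t\ell_{t,j}.$$

By Claim 1 and the inequality between arithmetic and geometric means,

$$E\sum_j\exp\Big(\frac12\sum_t\ell_{t,j}\Big)\le E\sum_j\frac{\alpha_j+\alpha_j'}2\le2|J|.$$

Markov's inequality proves the claim. ■

*Proof of Proposition 14:* For $x=(s,a)$, we have

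$$f_{h,s,a}(P)=\sum_{s'}\big(P(x,s')-Q(x,s')\big)V_{Q,h+1}(s')-g_h(x).\tag{12}$$

For the upper bound, fix $\nu$ and let $P\in\mathcal P$ satisfy $D_\nu(P,Q)\le1/T$. Suppose that $P$ and $Q$ differ by $2r$ in the probability of outcome $b$ at $x$. By (8), they differ by at least $2(r-d(x,y))_+$ in the probability of outcome $b$ at each $y$. Hence $\sum_y\nu(y)(r-d(x,y))_+^2\le1/T$, so $r\le r_\nu(x)$.

The two rows at $x$ thus differ by at most $Lr_\nu(x)$ in total variation. The sum in (12) is then at most $L\sigma_h(x)r_\nu(x)$ in absolute value. Since some action has zero gap at every $(h,s)$,

$$\big|\max_af_{h,s,a}(P)\big|\le\max_a\big[L\sigma_h(s,a)r_\nu(s,a)-g_h(s,a)\big].$$

Applying (3) and taking the infimum over $\nu$ gives $\rho_Q(T)\le H\lambda_Q(L)$.

For the lower bound, fix $\nu$, $h$, and $x=(s,a)$. Terms of $\lambda_Q$ with zero stake are nonpositive, so we may assume that $\sigma_h(x)>0$. Let $b$ and $b'$ index the best and worst successors of $x$ under $V_{Q,h+1}$. Obtain $P$ from $Q$ by moving, at every pair $y$, probability

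$$\phi(y)=\frac c2\big(r_\nu(x)-d(x,y)\big)_+$$

from outcome $b'$ to outcome $b$. We have $\phi\le c/2$ and $|\phi(y)-\phi(z)|\le d(y,z)/2$, so $P\in\mathcal P$. The inequality $(\sqrt p-\sqrt q)^2\le(p-q)^2/q$ gives

$$D_\nu(P,Q)\le\frac2c\sum_y\nu(y)\phi(y)^2\le\frac1T.$$

Finally, (3) and (12) give

$$2\|V_P-V_Q\|\ge f_{h,s,a}(P)=\frac c2\sigma_h(x)r_\nu(x)-g_h(x).$$

Maximizing over $h$ and $x$, and then taking the infimum over $\nu$, completes the proof. ■
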